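# A SHORT PROOF THAT *d*-SEPARATION IS COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geiger and Pearl proved that *d*-separation detects every conditional independence implied by a causal input list. This paper derives their theorem from one local rule: each node draws a random sign and raises an alarm if a parent shows the opposite sign or an alarm, while the conditioning nodes hide their signs. The proof needs no minimal path, no subgraph and no computation of probabilities. If the nodes hide their signs at random, the same rule gives an explicit four-valued distribution whose independencies are exactly those of a given Directed Acyclic Graph (DAG).

## INTRODUCTION AND SUMMARY OF RESULTS

The practice of reading independencies from a DAG rests on two theorems. The *d*-separation criterion is *sound*: what it certifies follows from the input list that defines the DAG [Verma & Pearl, 1988]. It is also *complete*: nothing else follows [Geiger & Pearl, 1988, Theorem 3]. Completeness was first proved with normal distributions and then with discrete ones [Geiger, Verma & Pearl, 1990]. Later work showed that a typical distribution compatible with a DAG has no further independencies ([Spirtes et al., 1993], [Meek, 1995], [Boeken et al., 2024]). The theorem has also been extended to functions of the variables [Garrabrant et al., 2024] and given a machine-checked deterministic counterpart [Zhang et al., 2026].

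To prove completeness one must turn an active path into a distribution that exhibits a dependency. The obstacle is that each head-to-head node of the path needs a route down to the conditioning set, and these routes may meet one another or the path. Geiger and Pearl choose a path with the fewest head-to-head nodes, prove two rerouting claims, and so extract a singly connected subgraph. On it they define a covariance matrix, evaluate a determinant, and verify the input list by cases. Meek [1995, Lemmas 9–11] starts from the same kind of subgraph and propagates dependence along it by inference rules.

The shortest variant known to me places fair bits at the roots of the subgraph and sums modulo 2 elsewhere. This removes the determinant but keeps the rerouting. One can instead unfold the path into a walk and give each node a bit for every visit, but the distribution must then be fitted to that walk.

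We consider three questions:

1. Can a counterexample be defined on the DAG as given, without reference to any path?
2. Can one explicit distribution refute all unverified statements at once?
3. Can normal and binary counterexamples also be obtained without rerouting?

The answers are these:

1. Yes. A three-line rule, depending only on the DAG and the conditioning set, suffices. Any active path then shows that two possible events cannot occur together (Theorem 2).
2. Yes. It is enough to put a random set in place of the conditioning set (Theorem 3).
3. Yes, by a short separate argument (Theorem 4).

The first answer is the main result. Its entire proof is the appendix, which relies on no other theorem.

## SOUNDNESS AND COMPLETENESS

Let $U$ be a finite, totally ordered set of nodes, and let each node $v$ carry a random variable $x_v$. For disjoint $X,Y,Z\subseteq U$, the *statement* $I(X,Z,Y)$ says that the variables of $X$ and of $Y$ are conditionally independent given those of $Z$.

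**Definition:** A *causal input list* $L$ contains one statement $I(v,S_v,U_{(v)}-S_v)$ for each node $v$, where $U_{(v)}$ is the set of nodes preceding $v$ and $S_v\subseteq U_{(v)}$. The DAG *defined by* $L$ has a link $u\to v$ for each $u\in S_v$; such a $u$ is a *parent* of $v$ and the *tail* of the link. A *valid consequence* of $L$ is a statement true in all distributions that obey $L$.

Paths may traverse links in either direction. We count every node among its own ancestors, and call a node an ancestor of a set if it is an ancestor of some member.

**Definition:** An interior node of a path is *head-to-head* if both of its links on the path point to it. The path is *active* given $Z$ if

(a) the tail of each of its links is outside $Z$, and

(b) each of its head-to-head nodes is an ancestor of $Z$.

When no active path joins $X$ to $Y$, we say that $Z$ *d-separates* them and that $I(X,Z,Y)$ is *graphically-verified*. Otherwise the statement is *unverified*.

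Throughout, $L$ is an arbitrary causal input list and $D$ is its DAG.

**Theorem 1 (soundness) [Verma & Pearl, 1988]:** A distribution that obeys $L$ obeys all statements graphically-verified in $D$.

**Theorem 2 (completeness) [Geiger & Pearl, 1988]:** Each statement unverified in $D$ fails in some distribution that obeys $L$. Hence all valid consequences of $L$ are graphically-verified.

The appendix proves Theorem 2 with the following distribution. Give the nodes independent fair signs $c_v\in\{+1,-1\}$, and define, in order,

$$
x_v=\begin{cases}
* & \text{if some parent of } v \text{ has the value } * \text{ or the value } -c_v,\\
0 & \text{otherwise, if } v\in Z,\\
c_v & \text{otherwise, if } v\notin Z.
\end{cases}\tag{1}
$$

We call the value $*$ an *alarm*. The rule mirrors the definition of an active path. By (a), every tail on the path shows its sign or an alarm, so a change of sign along the path sets off an alarm. By (b), that alarm reaches $Z$ or an end of the path. Since alarms never cancel, it does not matter how their routes intersect.

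The proof uses only which outcomes are possible, so it also covers database dependencies. Read $I(X,Z,Y)$ in a relation as saying that values of $X$ and of $Y$ which each occur with a given value of $Z$ also occur jointly with it. The support of (1) obeys $L$ in this sense and violates every unverified $I(X,Z,Y)$.

An example shows the difficulty that has been avoided. Let $D$ consist of the path

$$\alpha\to 1\leftarrow 2\to 3\to\beta$$

and the links $1\to3$ and $3\to4$, and let $Z=\{4\}$. The path is active, but the route from node 1 to $Z$ crosses it at node 3. With fair bits at the roots and sums modulo 2 elsewhere we get $x_\alpha=x_4=x_\beta$, so $I(\alpha,Z,\beta)$ holds. That construction fails until the graph is pruned. Rule (1) works as it stands: if neither 4 nor $\beta$ shows an alarm, then $c_\alpha=c_1=c_2=c_3=c_\beta$.

## EXTENSIONS AND ELABORATIONS

Geiger and Pearl also show that some distribution has exactly the independencies displayed by $D$. They take a product of counterexamples, one for each unverified statement, so the domains of the variables grow with the graph. Meek [1995] obtains fixed domains by choosing parameters outside a set of measure zero. Rule (1) supplies such a distribution directly.

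**Theorem 3:** Let $M$ contain each node independently with probability $1/2$, independently of the signs. Let $P$ be the distribution on $\{+1,-1,0,*\}^U$ given by (1) with $M$ in place of $Z$. Then a statement holds in $P$ iff it is graphically-verified in $D$.

**Proof:** Each variable is a function of its parents' values and its own independent randomness. So $P$ obeys $L$, as in Step 1 of the appendix, and by Theorem 1 it obeys all verified statements.

Conversely, let a path $q$, active given $Z$, join $\alpha\in X$ to $\beta\in Y$. Let $E$ be the event that $x_z=0$ for all $z\in Z$. It occurs when $M=Z$ and all signs agree, so $P(E)>0$. Put $y_v=x_v$ if $x_v=\pm1$, and $y_v=0$ otherwise. Reversing all signs preserves $E$ and negates $y_\alpha$, so $\mathbb E[y_\alpha\mid E]=0$. To refute $I(X,Z,Y)$ it therefore suffices to show that

$$\mathbb E[\,y_\alpha y_\beta 1_E\,]>0.\tag{2}$$

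Condition on $M$. The product in (2) vanishes unless $Z\subseteq M$ and $\alpha,\beta\notin M$. In that case it equals $c_\alpha c_\beta 1_G$, where $G$ is the event that no node of $T=Z\cup\{\alpha,\beta\}$ shows an alarm, or equivalently that no ancestor of $T$ does.

Let $H$ be the graph on $U$ formed by the links $u\to v$ such that $u\notin M$ and $v$ is an ancestor of $T$. By (1) and induction along the order, $G$ occurs iff $c_u=c_v$ for every link of $H$. Thus $G$ has positive probability, and given $G$ the connected components of $H$ carry independent fair signs. The mean of $c_\alpha c_\beta$ given $G$ is then 1 if $\alpha$ and $\beta$ lie in one component, and 0 if they do not.

Hence no value of $M$ contributes negatively to (2). For $M=Z$ the graph $H$ contains $q$, because the tails of $q$ avoid $Z$ and its nodes are ancestors of $T$ (Step 3 of the appendix). That contribution is positive. $\square$

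The distribution can be made strictly positive. Let each node, independently with probability $\varepsilon$, ignore the rule and take one of the four values uniformly at random. The list $L$ still holds, and by continuity the finitely many dependencies survive for small $\varepsilon>0$.

Theorem 2 places no restriction on the distributions. The earlier proofs show in addition that the counterexample may be taken normal or binary, and the normal case gives completeness for partial correlations. We recover both refinements.

**Theorem 4 ([Geiger & Pearl, 1988], [Meek, 1995]):** The distribution in Theorem 2 may be chosen nonsingular normal. It may also be chosen binary.

**Proof:** Let $q,\alpha,\beta,T$ be as above. Define sets of nodes by

$$A_v=\{v\}\cup\bigcup_{u\in S_v-Z}A_u .$$

Thus $u\in A_v$ iff some directed path from $u$ to $v$ has all its tails outside $Z$. For each node $u$ of $q$, let $\tau(u)$ be the end of a shortest directed path from $u$ to $T$. Then $u\in A_{\tau(u)}$, and $\tau$ fixes $\alpha$ and $\beta$. If $u\to v$ is a link of $q$, then $u\notin Z$, so $u\in A_{\tau(u)}\cap A_{\tau(v)}$.

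There is therefore a sequence $\alpha=t_0,t_1,\dots,t_m=\beta$ in $T$ whose consecutive sets $A_{t_i}$ intersect. Take a shortest one. Its terms are distinct, its interior terms lie in $Z$, and

$$A_{t_i}\cap A_{t_j}\neq\emptyset\quad\text{iff}\quad |i-j|\le1.\tag{3}$$

Put $R=Z-\{t_1,\dots,t_{m-1}\}$. Given independent variables $e_v$, define

$$x_v=e_v\quad(v\in R),\qquad\qquad x_v=e_v+\sum_{u\in S_v-Z}x_u\quad(v\notin R).\tag{4}$$

This obeys $L$, again as in Step 1 of the appendix. The variables of $R$ are jointly independent of all the others, so it remains to refute $I(t_0,\{t_1,\dots,t_{m-1}\},t_m)$.

*Normal case.* Take the $e_v$ standard normal. The map from $e$ to $x$ is linear and triangular with unit diagonal, so $x$ is nonsingular normal. For $v\notin R$, the variable $x_v$ is a combination of the $e_u$, $u\in A_v$, with positive coefficients. By (3), the covariance matrix $\Gamma$ of $x_{t_0},\dots,x_{t_m}$ is tridiagonal, with positive entries next to the diagonal. Deleting its first row and last column leaves a triangular matrix with positive diagonal, so $(\Gamma^{-1})_{m0}\ne0$. Two coordinates of a nonsingular normal vector are independent given the rest iff their entry in the inverse covariance matrix is zero [Lauritzen, 1996, Proposition 5.2]. So the statement fails.

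*Binary case.* For $1\le i\le m$ choose $s_i\in A_{t_{i-1}}\cap A_{t_i}$. By (3), $s_i$ lies in no other $A_{t_j}$, so the $s_i$ are distinct. Let the $b_i=e_{s_i}$ be fair bits, set all other $e_v$ to 0, and read addition in (4) as logical OR. Then $x_\alpha=b_1$, $x_\beta=b_m$, and $x_{t_i}=b_i\vee b_{i+1}$ for $0<i<m$. Summing over the intermediate bits gives

$$\Big[P(x_\alpha=a,\;x_\beta=b,\;x_{t_i}=1\text{ for }0<i<m)\Big]_{a,b\in\{0,1\}}=2^{-m}\begin{bmatrix}0&1\\1&1\end{bmatrix}^{m-1}.$$

This matrix has rank two, whereas conditional independence would give it rank at most one. $\square$

## ACKNOWLEDGMENT

I know of no earlier appearance of rule (1) or of the distribution in Theorem 3, but several ingredients are borrowed. Observing a child in order to constrain its parents is a familiar device [Pearl, 1988]. That an active path stays among the ancestors of its ends and of $Z$ is standard, and underlies the separation test of [Lauritzen et al., 1990].

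In Theorem 3, the graph $H$ for $M=Z$ is essentially the pruned graph of [Darwiche, 2009], and the calculation with one sign per component comes from the random-cluster model [Fortuin & Kasteleyn, 1972]. Mixing mechanisms node by node is used in [Boeken et al., 2024]. In Theorem 4, the sets $A_v$ are the "unblocked ancestors" of [Zhang et al., 2026], who also follow chains of overlapping such sets. The tridiagonal determinant is Geiger and Pearl's.

# APPENDIX

**Theorem 2 (completeness):** Each statement unverified in $D$ fails in some distribution that obeys $L$.

**Proof:** Let $I(X,Z,Y)$ be unverified, and let $q$ be any path, active given $Z$, from some $\alpha\in X$ to some $\beta\in Y$. Draw independent fair signs $c_v$ and apply rule (1): $x_v$ is the alarm $*$ if some parent of $v$ has the value $*$ or $-c_v$; otherwise $x_v=0$ for $v\in Z$ and $x_v=c_v$ for $v\notin Z$. Let $E$ be the event that $x_z=0$ for all $z\in Z$.

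*Step 1: The distribution obeys $L$.* The variable $x_v$ is a function of its parents' values and of $c_v$, and $c_v$ is independent of the variables preceding $v$. So the law of $x_v$ given those variables depends only on the parents.

*Step 2: Given $E$, each of $x_\alpha=+1$ and $x_\beta=-1$ is possible.* If all signs are $+1$, no alarm is ever raised, so $E$ occurs and $x_\alpha=+1$. Likewise, if all signs are $-1$, then $E$ occurs and $x_\beta=-1$.

*Step 3: Given $E$, they cannot both occur.* Suppose they do, so that no node of $T=Z\cup\{\alpha,\beta\}$ shows an alarm. Every node of $q$ is an ancestor of $T$: following the arrows of $q$ from it leads to $\alpha$, to $\beta$, or to a head-to-head node, which is an ancestor of $Z$. Since an alarm passes to all descendants, no node of $q$ shows one. Now take any link $u\to v$ of $q$. Its tail is outside $Z$, so $x_u=c_u$; and $v$ shows no alarm, so $c_u=c_v$. The sign is therefore constant along $q$, contradicting $c_\alpha=+1$ and $c_\beta=-1$.

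By Steps 2 and 3,

$$P(x_\alpha=+1,\;x_\beta=-1\mid E)\;=\;0\;<\;P(x_\alpha=+1\mid E)\,P(x_\beta=-1\mid E),$$

so $I(X,Z,Y)$ fails. $\square$
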